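\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Anchor-Free Radar Waveform Recovery via\\ the Nulls of the Ambiguity Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
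\maketitle

\begin{abstract}
A recent convex program recovers a band-limited radar pulse from its ambiguity function (AF) by maximizing the correlation of a lifted matrix with a preliminary estimate, the anchor. Its guarantees are conditions on that anchor, \textit{which is itself found by a non-convex search}. This letter asks when the anchor is irrelevant, and finds the answer in the nulls of the AF between Doppler bins, where the relaxed constraints become linear equations. For almost every pulse on $S\ge144$ frequencies, any $\nu$ nulls give exactly $\min(2\nu,S^2-1)$ independent equations on the $S^2$ lifted unknowns. A random pulse with a flat spectral profile has at least $(\pi/6-o(1))S^2$ nulls with probability tending to one. Because $\pi/6>1/2$, its feasible set collapses to a line segment, and every anchor that is not orthogonal to the pulse gives exact recovery. The only additional data are the AF samples at half-integer Doppler bins; with integer bins alone, the feasible set has full dimension. Among pulses, the positions of any $2S-2$ nulls already determine the waveform up to a complex factor.
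\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{oodward's} ambiguity function (AF)~\cite{woodward} records how a radar receiver responds to an echo displaced in delay and Doppler. For $\bx\in\C^N$, its periodic form~\cite{freedman} is
\begin{equation}
\bA[\tau,f]=\Big|\sum_{n=0}^{N-1}\bx[n]\,\overline{\bx[n-\tau]}\,e^{-2\pi inf/N}\Big|^2 .
\label{eq:af}
\end{equation}
Both variables may be real, with fractional delays defined by trigonometric interpolation. Inverting the AF is a phase retrieval (PR) problem, whose solution is unique up to trivial ambiguities for almost all band-limited pulses~\cite{bonami,pinilla24}.

Pinilla~\cite{wavex}, building on WaveMax~\cite{wavemax}, lifts the pulse to a matrix, treats the measured magnitudes as upper bounds, and selects the feasible matrix that correlates best with an \emph{anchor}. Exactness is proved there under the assumption of a dual certificate that depends on the anchor. This dependence is typical of anchored relaxations~\cite{bahmani,goldstein}. With Gaussian measurements at a fixed oversampling ratio, the anchor must exceed a critical correlation~\cite{dhifallah}, and the analogous program for optical gating often fails numerically at an anchor error of 50\%~\cite{frog}. Enough measurement vectors, spread over the whole sphere, can make up for a poor anchor~\cite{goldstein}. The AF, however, offers only a two-parameter family of measurements. We ask whether this family can ever make the anchor irrelevant.

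Our answer uses the zeros of the AF. Recovery from zeros goes back to work on zero crossings~\cite{logan,curtis}, and point zeros of a Fourier modulus have been used to assist PR iterations~\cite{wackerman} and to build approximate reconstructions~\cite{chen}. An oversampled AF is a two-dimensional Fourier modulus, a type of data for which uniqueness and inversion by polynomial factorization are classical~\cite{hayes,izraelevitz}. Those methods use the entire complex zero curve and do not describe the relaxation. Zero sets of continuous AFs and Wigner functions have been studied when they are empty~\cite{grochenig} or bounded~\cite{abreu}, and sidelobe averages of random AFs are computed in~\cite{zhang}. We know of no earlier result that counts the real zeros of a random AF or shows that they determine the pulse.

The contributions of this letter are: (i) the exact rank of the lifted equations given by any set of nulls; (ii) uniqueness of the pulse from the positions of any $2S-2$ nulls, where $S$ is the bandwidth in bins; (iii) exactness of the program of~\cite{wavex} for all non-orthogonal anchors once $\lfloor S^2/2\rfloor$ nulls are available, with a version for fine grids and noisy bounds; and (iv) a count showing that random flat-spectrum pulses have this many nulls. The rank is obtained by the monodromy method behind Harris's uniform position principle~\cite{harris}. The count uses the density of phase singularities of a Gaussian field~\cite{berry}.

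\emph{Notation:} Vectors and matrices are bold and indexed from zero. $\Hb^S$ is the real space of $S\times S$ Hermitian matrices, with trace inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. We write $\omega=e^{2\pi i/N}$ and $m=S-1$. Diagonal $k$ of $\bW$ consists of the entries $W_{jl}$ with $j-l=k$.

\section{Problem Formulation}

As in~\cite{wavex}, the pulse occupies a known band of $S\le N/2$ consecutive DFT bins. Its unitary DFT coefficients there form $\bc\in\C^S$, and its lift is $\bW_\star=\bc\bc^H$. We identify $(\tau,f)\in(\R/N\Z)^2$ with $p=(z,w)=(e^{2\pi i\tau/N},e^{2\pi if/N})$. Expanding~\eqref{eq:af} gives $\bA[\tau,f]=|\alpha_p(\bW_\star)|^2$, where
\begin{equation}
\alpha_p(\bW)=\sum_{j,l=0}^{m}W_{jl}\,z^{l}D(\omega^{j-l}/w)
\label{eq:alpha}
\end{equation}
and $D(u)=N^{-1}\sum_{n=0}^{N-1}u^n$. Up to a unimodular factor, $\alpha_p$ is the lifted functional of~\cite{wavex}. At the origin it is the trace.

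At an integer Doppler $f=k$ with $|k|\le m$, it reduces to
\[
P_k(\bW;z)=\sum_{j-l=k}W_{jl}z^l ,
\]
and on the remaining integer bins it vanishes identically. We therefore call a real point $(\tau,f)$ a \emph{null} if $\bA[\tau,f]=0$ and $f\notin\Z$. A null is \emph{nondegenerate} if $(\tau,f)\mapsto\alpha_p(\bW_\star)\in\C\cong\R^2$ has an invertible Jacobian there.

The AF is a trigonometric polynomial of degree at most $S-1$ in $\tau$ and $N-1$ in $f$. Its samples at integer $\tau$ and $f\in\frac12\Z$, which come from zero-padding the Doppler transform by a factor of two, thus determine it everywhere by linear operations. In particular they determine its nulls.

\subsection{Convex Program and Anchor-Free Guarantees}

Let $\Omega$ be a set of delay-Doppler points containing the origin, and let $b_p=|\alpha_p(\bW_\star)|$. For an anchor $\bW_0=\bc_0\bc_0^H\ne\boldsymbol0$, the program of~\cite{wavex} is
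\begin{equation}
\underset{\bW\succeq0}{\text{maximize}}\ \langle\bW_0,\bW\rangle
\ \ \text{s.t.}\ \ |\alpha_p(\bW)|\le b_p,\ p\in\Omega .
\tag{P}\label{eq:P}
\end{equation}
At a null, the constraint is a pair of real linear equations. The following theorem, proved in Section~\ref{sec:indep}, says that these equations are as independent as they can be, whichever nulls are chosen.

\begin{theorem}\label{thm:indep}
Let $144\le S\le N/2$. For all $\bc$ outside a proper real algebraic subset of $\C^S$, the following hold.
\begin{enumerate}
\item[(a)] No entry of $\bc$ vanishes, and $\bA$ has no zero with $f\in\{-m,\dots,m\}$. The nulls are finite in number and nondegenerate.
\item[(b)] For any $\nu$ distinct nulls, the matrices $\bW\in\Hb^S$ with $\alpha_p(\bW)=0$ at all of them form a space of dimension exactly $\max(S^2-2\nu,1)$.
\item[(c)] For any $2S-2$ distinct nulls, every pulse in the band whose AF vanishes at all of them is a multiple of $\bc$.
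\end{enumerate}
\end{theorem}

We call these pulses \emph{generic}. By (b), a set of nulls determines $\bW_\star$ up to scale through its linear equations if and only if it has at least
\[
\nu_\star=\lfloor S^2/2\rfloor
\]
elements. The count in (c) is within a factor two of the dimension bound, since a null is two real numbers and pulses modulo a complex factor have $2S-2$ real parameters. Translation and reflection do not appear as ambiguities, because at fractional Doppler the sum in~\eqref{eq:af} depends on where its window starts.

\begin{theorem}\label{thm:exact}
Let $\bc$ be generic with at least $\nu_\star$ nulls.
\begin{enumerate}
\item[(a)] If $\Omega$ contains $\nu_\star$ nulls, the feasible set of~\eqref{eq:P} is $\{t\bW_\star:0\le t\le1\}$. Hence $\bW_\star$ is the unique solution whenever $\bc_0^H\bc\ne0$.
\item[(b)] For every $\delta\in(0,1]$ there are $\eta,C>0$, depending on the pulse and on $\delta$, with the following property. Suppose that $\Omega$ meets every disc of radius $\eta$, and that~\eqref{eq:P} is solved with bounds $\hat b_p\in[b_p,b_p+\eps]$, $\eps\ge0$. Then, for every anchor with $|\bc_0^H\bc|^2\ge\delta\|\bc_0\|_2^2\|\bc\|_2^2$, every solution satisfies $\|\widehat\bW-\bW_\star\|_F\le C\eps$.
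\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) By Theorem~\ref{thm:indep}(b), a feasible matrix is $t\bW_\star$. Positivity gives $t\ge0$ and the origin gives $t\le1$. All such matrices are feasible.

(b) Normalize $\|\bc\|_2=\|\bc_0\|_2=1$, and write $\widehat\bW-\bW_\star=\gamma\bW_\star+\bH$ with $\tr\bH=0$. The origin gives $\gamma\le\eps$. Since $\bW_\star$ is feasible, optimality gives $\gamma|\bc_0^H\bc|^2\ge-\|\bH\|_F$. Thus
\begin{equation}
|\gamma|\le\eps+\|\bH\|_F/\delta .
\label{eq:gamma}
\end{equation}
By Theorem~\ref{thm:indep}(b), the null equations are injective on traceless matrices. So there is $\lambda>0$, depending only on the pulse, such that some null $p$ has $|\alpha_p(\bH)|\ge\lambda\|\bH\|_F$.

Let $L$ be a Lipschitz constant of $q\mapsto\alpha_q$ in the norm dual to $\|\cdot\|_F$, and put $\varrho=\lambda\delta/(8L)$. By nondegeneracy, the image of the $\varrho$-disc around each null under $q\mapsto\alpha_q(\bW_\star)$ contains a neighborhood of $0$. Divide $\C$ into six open sectors of angle $\pi/3$. For small $\eta$, the set $\Omega$ meets the preimage of every sector in every such disc. Hence there is $q\in\Omega$ within $\varrho$ of $p$ such that the phase $u=\alpha_q(\bW_\star)/b_q$ satisfies $\re(\bar u\,\alpha_p(\bH))\ge\lambda\|\bH\|_F/2$. Using feasibility, $b_q\le L\varrho$ and~\eqref{eq:gamma},
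\begin{align*}
\eps&\ge\re\big(\bar u\,\alpha_q(\gamma\bW_\star+\bH)\big)\\
&\ge(\lambda/2-L\varrho)\|\bH\|_F-L\varrho|\gamma|
\ge\tfrac{\lambda}{4}\|\bH\|_F-\tfrac{\lambda}{8}\eps .
\end{align*}
This bounds $\|\bH\|_F$, and then $|\gamma|$, by a multiple of $\eps$.
\end{IEEEproof}

With $\eps=0$, part (b) gives exact recovery on a finite grid, without locating any null. Refining only the delays does not collapse the feasible set:

\begin{proposition}\label{prop:integer}
If $\bc$ is generic and $\Omega\subseteq\{f\in\Z\}$, the feasible set of~\eqref{eq:P} has dimension $S^2$, even when all real delays are used.
\end{proposition}

\begin{IEEEproof}
Only the lines $f=k$ with $|k|\le m$ impose constraints, and $b_p$ has a positive minimum on them by Theorem~\ref{thm:indep}(a). The positive definite matrix $\frac12\operatorname{diag}(|c_j|^2)$ has $|\alpha_p|=b_p/2$ for $k=0$ and $\alpha_p=0$ otherwise. A neighborhood of it is therefore feasible.
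\end{IEEEproof}

\section{Independence of the Nulls}\label{sec:indep}

The nulls are the real members of a larger set of complex zeros, and we cannot choose which zeros are real. We prove Theorem~\ref{thm:indep} in three steps. We show that the family of $4$-tuples of zeros is irreducible, exhibit one independent set of complex zeros, and transfer its independence to all sets by monodromy.

Allow $p=(z,w)\in(\C\setminus\{0\})^2$ and $\bW\in\C^{S\times S}$, and define
\begin{equation}
\beta_p(\bW)=\sum_{j,l=0}^{m}W_{jl}\,z^{-j}D(\omega^{j-l}w).
\label{eq:beta}
\end{equation}
When $|z|=|w|=1$, we have $\beta_p(\bW)=\overline{\alpha_p(\bW^H)}$. A \emph{zero} of $(\bc,\bd)\in\C^{2S}$ is a solution $p$ of $\alpha_p(\bc\bd^T)=\beta_p(\bc\bd^T)=0$. It is \emph{simple} if the Jacobian of these two functions in $(z,w)$ is invertible. A null of $\bc$ is a zero of $(\bc,\bar\bc)$, and it is simple exactly when it is nondegenerate. Put
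\begin{align*}
U&=\{p: z^N\ne1,\ w^N\ne1\},\\
\Gamma&=\{p:w=\omega^k,\ |k|\le m\}\cup\{p:z^N=1,\ w^N\ne1\}.
\end{align*}
We identify a functional with its coefficient matrix. For $w^N\ne1$, the matrices of $\alpha_p$ and $\beta_p$ are nonzero multiples of
\begin{equation}
\Big[\frac{z^{l}}{1-\omega^{j-l}/w}\Big]_{j,l}
\quad\text{and}\quad
\Big[\frac{z^{-j}}{1-\omega^{j-l}w}\Big]_{j,l}.
\label{eq:cauchy}
\end{equation}
Dimensions in this section are complex unless stated otherwise.

\subsection{Irreducibility}

\begin{lemma}\label{lem:gamma}
The pairs $(\bc,\bd)$ that have a zero on $\Gamma$ lie in a proper algebraic subset of $\C^{2S}$.
\end{lemma}

\begin{IEEEproof}
For $p\in\Gamma$, both bilinear forms $\alpha_p(\bc\bd^T)$ and $\beta_p(\bc\bd^T)$ are nonzero. We check that they are coprime for all but finitely many $p$, using that a bilinear form of rank at least two is irreducible.

Let $w=\omega^k$. For $0<|k|<m$, the forms have rank at least two and live on different diagonals. For $|k|=m$, they are multiples of $c_md_0$ and $c_0d_m$. For $k=0$, they have full rank and are proportional only if $z^2=1$.

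Let $z^N=1$ and $w^N\neq1$. The matrices~\eqref{eq:cauchy} are diagonally scaled Cauchy matrices, hence invertible. Comparing entries $(0,0)$ and $(1,0)$ shows that they are proportional only if $z(\omega w-1)=w-\omega$. As $\omega^2\ne1$, this holds for at most one $w$ for each $z$.

Since $\Gamma$ is a curve, the triples $(\bc,\bd,p)$ with $p\in\Gamma$ a zero form a set of dimension at most $2S-1$.
\end{IEEEproof}

\begin{lemma}\label{lem:rank}
Let $p_1,\dots,p_t\in U$ be distinct, with $t\le4$. Every nontrivial linear combination $\bM$ of the $2t$ matrices $\alpha_{p_i},\beta_{p_i}$ has rank at least $9$.
\end{lemma}

\begin{IEEEproof}
Give $\alpha_p$ the label $(z,1/w)$ and $\beta_p$ the label $(1/z,w)$. Collecting equal labels in~\eqref{eq:cauchy},
\[
M_{jl}=\sum_i\frac{a_i\zeta_i^{\,l}+a_i'\zeta_i^{\,j}}{1-v_i\omega^{j-l}},
\]
with between one and eight distinct labels $(\zeta_i,v_i)\in U$, each with $(a_i,a_i')\ne(0,0)$. Suppose that $\operatorname{rank}\bM\le8$.

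Let the $\zeta_i$ take $s_1$ values, and let $\zeta$ be a value carried by the fewest labels, say $s_2$ of them. Then $s_1s_2\le8$. The operation $M_{jl}\mapsto M_{j+1,l+1}-\zeta'M_{jl}$ multiplies term $i$ by $\zeta_i-\zeta'$. Apply it for each of the $s_1-1$ values $\zeta'\ne\zeta$. The result $\bM'$ has size $S'=S-s_1+1$ and the same form as $\bM$, with $s_2$ terms, all $\zeta_i=\zeta$, and distinct $v_i$. We keep the names $a_i,a_i'$ for its coefficients.

Being a combination of $s_1$ submatrices of $\bM$, the matrix $\bM'$ has rank at most $8s_1$. It therefore annihilates a nonzero vector $(y_l)$ supported on $0\le l\le8s_1$. This says that $R(\omega^j)+\zeta^j\tilde R(\omega^j)=0$ for $0\le j<S'$, where
\[
R(u)=\sum_{i,l}\frac{a_iy_l\zeta^l}{1-v_i\omega^{-l}u},\quad
\tilde R(u)=\sum_{i,l}\frac{a_i'y_l}{1-v_i\omega^{-l}u}.
\]
There are $e=s_2(8s_1+1)$ denominators, and $S'\ge2e$ because $16s_1s_2+2s_2+s_1-1\le144$. Multiplying $R$ and $\tilde R$ by the product of the denominators gives polynomials $T$ and $\tilde T$ of degree less than $e$. The polynomial
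\[
T(\omega u)\tilde T(u)-\zeta\,T(u)\tilde T(\omega u)
\]
vanishes at the $S'-1\ge2e-1$ points $\omega^0,\dots,\omega^{S'-2}$, so it is zero. If $T$ and $\tilde T$ were both nonzero, their leading coefficients would give $\zeta=\omega^{\deg T-\deg\tilde T}$, contrary to $\zeta^N\ne1$. So one of them is zero. The other then has $S'$ roots and is zero too.

The $n$th Taylor coefficient of $\tilde R$ is $(\sum_ia_i'v_i^n)(\sum_ly_l\omega^{-ln})$. For $0\le n<e$, the second factor vanishes at most $8s_1$ times. If some $a_i'\ne0$, the Vandermonde determinant shows that the first factor is nonzero at least once in each of the $8s_1+1$ blocks of $s_2$ consecutive $n$. Hence $\tilde R=0$ forces all $a_i'=0$. Likewise $R=0$ forces all $a_i=0$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:irr}
For $1\le t\le4$, the variety $I_t$ of tuples $(\bc,\bd,p_1,\dots,p_t)$, where the $p_i\in U$ are distinct zeros of $(\bc,\bd)$, is irreducible of dimension $2S$.
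\end{lemma}

\begin{IEEEproof}
It is cut out by $2t$ equations in an open subset of $\C^{2S+2t}$, so every component has dimension at least $2S$. Fix the points, and let $\bM_1,\dots,\bM_{2t}$ be their matrices. By Lemma~\ref{lem:rank}, the pairs $(\bc,[\lambda])\in\C^S\times\mathbb P^{2t-1}$ with $\sum_i\lambda_i\bM_i^T\bc=\boldsymbol0$ have dimension at most $2t-1+S-9$. So the $\bc$ for which the vectors $\bM_i^T\bc$ have exactly $\mu\ge1$ independent relations have dimension at most $2t+S-9-\mu$. For each of them, $\bd$ ranges over a space of dimension $S-2t+\mu$.

Letting the points vary, the part of $I_t$ with $\mu\ge1$ has dimension at most $2S-9+2t<2S$, and contains no component. The part with $\mu=0$ is a vector bundle of rank $S-2t$ over a nonempty open subset of $\C^{S+2t}$. It is irreducible of dimension $2S$.
\end{IEEEproof}

\subsection{One Independent Set of Zeros}

Say that a list of functionals is \emph{separating} if its common kernel contains neither two distinct points of the projective variety of rank-one matrices, nor a point together with a tangent direction. This is a Zariski open condition on the list, because these configurations (the subschemes of length two) form a projective variety.

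\begin{lemma}\label{lem:one}
Some pair $(\bc,\bd)$ has $\nu_\star$ distinct simple zeros in $U\cup\Gamma$ with two properties. For each $\nu\le\nu_\star$, the functionals $\alpha_p,\beta_p$ of the first $\nu$ zeros have rank $\min(2\nu,S^2-1)$. The functionals of a certain $2m$ of the zeros are separating.
\end{lemma}

\begin{IEEEproof}
Take $\bc=(\eps,\dots,\eps,1)$ and $\bd=(1,2\eps,\dots,2\eps)$ with $\eps\downarrow0$. Then $\bX=\bc\bd^T$ tends to the matrix unit $\bE_{m0}$. We use the expansion
\begin{equation}
D(\omega^ke^{t})=-t/\theta_k+O(t^2),\qquad\theta_k=1-\omega^k,
\label{eq:D}
\end{equation}
valid for $0<|k|\le2m<N$. In each case below, the rescaled equations are holomorphic and converge locally uniformly. A simple solution of the limiting system thus gives a simple zero for small $\eps$.

\emph{1) Diagonals $\pm k$, for $1\le k\le m-1$.} Put $r=m-k$ and
\[
u_z(\bW)=\sum_{l=0}^rW_{l+k,l}z^l,\qquad v_z(\bW)=\sum_{j=0}^rW_{j,j+k}z^{-j}.
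\]
Then $u_z(\bX)=\eps F_\eps(z)$ and $v_z(\bX)=\eps^2G(z)$, with
\[
F_\eps(z)=1+2z^r+2\eps\sum_{0<l<r}z^l,\qquad G(z)=2\sum_{j=0}^rz^{-j}.
\]
Let $z_0$ be one of the $r$ simple roots of $F_0$, and let $z_\eps\to z_0$ be a root of $F_\eps$. Since $|z_0|\ne1$, we have $G(z_0)\ne0$. With $z=z_\eps+\eps y$, consider the points
\[
p_+=(z,\ \omega^ke^{\eps^2s}),\qquad p_-=(1/z,\ \omega^{-k}e^{-\eps^2s}).
\]
Both pairs of functionals $(\alpha_{p_+},\beta_{p_+})$ and $(z^{-k}\beta_{p_-},z^k\alpha_{p_-})$ equal $(u_z,v_z)+O(\eps^2)$. Evaluate them at $\bX$ and divide by $\eps^2$. Outside diagonals $\pm k$, only $X_{m0}$ contributes to the limit, and~\eqref{eq:D} gives the systems
\begin{align*}
p_+:&\quad F_0'(z_0)y+\frac{s}{\theta_{m-k}}=0,\quad G(z_0)=\frac{z_0^{-m}s}{\theta_{m+k}},\\
p_-:&\quad F_0'(z_0)y+\frac{z_0^{m-k}s}{\theta_{m-k}}=0,\quad G(z_0)=\frac{z_0^{k}s}{\theta_{m+k}}.
\end{align*}
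Each has one solution, which is simple. The solutions satisfy $y_+\ne0$ and $y_-=z_0^{-2k}y_+\ne y_+$.

Select $p_+$ at all $r$ roots, and $p_-$ at one root $z_\ast$. The former give the limiting functionals $u_{z_0},v_{z_0}$. At $z_\ast$, the values of $z$ for $p_+$ and $p_-$ differ by $\eps(y_+-y_-)+o(\eps)$, while the errors in the functionals are $O(\eps^2)$. Their divided differences therefore converge to $\partial_zu_z$ and $\partial_zv_z$ at $z_\ast$. A polynomial of degree at most $r$, in $z$ or in $1/z$, with $r+1$ roots counted with multiplicity is zero. So the limiting functionals force diagonals $\pm k$ to vanish.

\emph{2) The main diagonal.} For $p=(z,e^{\eps s})$,
\begin{align*}
\eps^{-1}\alpha_p(\bX)&\to1+2z^m+s/\theta_m,\\
\eps^{-1}z^m\beta_p(\bX)&\to z^m+2-s/\theta_m .
\end{align*}
The solutions $z^m=-1$, $s=\theta_m$ are simple. Their limiting functionals are $P_0(\bW;z)$ and $P_0(\bW;1/z)$. Select one zero for each set $\{z,1/z\}$. These $\lceil m/2\rceil$ zeros evaluate $P_0$ at all $m$ roots of $z^m=-1$.

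\emph{3) The opposite corner.} For $p=(\eps^{-2/m}/y,\ \omega^{-m}e^{\eps s})$,
\begin{align*}
\eps^{-2}z^{-m}\alpha_p(\bX)&\to2(1+s/\theta_m),\\
\eps^{-2}\beta_p(\bX)&\to y^m-s/\theta_{-m}.
\end{align*}
The first limit comes from $X_{0m}$ and $X_{mm}$, and the second from $X_{m0}$ and $X_{00}$. Select the simple solution $s=-\theta_m$, $y=\omega$. Along it,
\[
z^{-m}\alpha_p(\bW)\to W_{0m},\quad
\eps^{-1}\beta_p(\bW)\to\theta_m\sum_{l=0}^m\frac{W_{0l}}{\theta_{-l-m}}.
\]

\emph{Rank.} We have selected $\sum_{r=1}^{m-1}(r+1)+\lceil m/2\rceil+1=\nu_\star$ distinct zeros. They lie in $U\cup\Gamma$, because each $w$ is close to some $\omega^k$ with $|k|\le m$. Each zero contributes two limiting functionals, except that $z=-1$ in case 2, present for even $S$, contributes one. We list that zero last. The total is $S^2-1$ for either parity.

Let $\bW$ be annihilated by all of them. Case 1 removes the diagonals $0<|k|<m$. Case 3 then gives $W_{0m}=0$ and $W_{00}=0$. Now $P_0(\bW;\cdot)$ has degree at most $m$ and $m+1$ roots, so $\bW$ is a multiple of $\bE_{m0}$. The $S^2-1$ limits are thus independent. For small $\eps$, so are the selected $\alpha_p,\beta_p$, with the last $\beta_p$ omitted when $S$ is even. The rank cannot exceed $S^2-1$, as they all annihilate $\bX$.

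\emph{Separation.} Keep the two zeros at $z_\ast$ for each $k$, one zero from case 2, and the zero from case 3. These are $2m$ zeros. Every diagonal other than $m$ then carries a limiting functional, supported on it, with no zero coefficient there. In a rank-one matrix, the entry in the first nonzero row and last nonzero column is the only nonzero entry of its diagonal. So the only rank-one matrices in the kernel are the multiples of $\bE_{m0}$.

The tangent space at $\bE_{m0}$ consists of the matrices supported on the last row and first column. On it, $u_z=W_{k0}+W_{mr}z^r$ has a double root at $z_\ast\ne0$ only if both entries vanish. Cases 3 and 2 give $W_{00}=W_{mm}=0$. The limiting list is therefore separating. By openness, so are the combinations of $\alpha_p,\beta_p$ that converge to it, and hence the $\alpha_p,\beta_p$ themselves.
\end{IEEEproof}

\subsection{From One Set to All Sets}

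We use one consequence of the classification of finite simple groups: a $4$-transitive permutation group of degree greater than $24$ contains the alternating group~\cite{cameron}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:indep}]
Simple zeros persist under small perturbations of $(\bc,\bd)$, and so do both properties in Lemma~\ref{lem:one}. By Lemma~\ref{lem:gamma}, the perturbed zeros lie in $U$ for all pairs outside a proper algebraic set. Thus $I_1\to\C^{2S}$ is dominant, and the Jacobian does not vanish identically on $I_1$.

By Lemma~\ref{lem:irr}, there is then a nonempty Zariski open set $V\subset\C^{2S}$ over which $I_1$ is a finite unramified covering, all zeros in $U$ are simple, and no zero lies on $\Gamma$. The degree of the covering is at least $\nu_\star>24$. The part of $I_4$ over $V$ is irreducible, hence connected, so the monodromy group is $4$-transitive. It therefore contains the alternating group, and is transitive on the subsets of any given size.

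For $\nu\le\nu_\star$, let $V_\nu\to V$ be the covering whose fiber consists of the $\nu$-element sets of zeros in $U$. It is smooth and connected, hence irreducible. The locus where the functionals have rank less than $\min(2\nu,S^2-1)$ is Zariski closed in $V_\nu$, and it is proper by Lemma~\ref{lem:one}. Its image in $V$ has dimension less than $2S$. The same holds for the non-separating locus in $V_{2m}$.

Consequently there is a nonzero polynomial in $(\bc,\bd)$ such that, wherever it does not vanish, the pair lies in $V$, no $c_j$ vanishes, and \emph{every} set of zeros in $U$ has the rank and separation properties. This polynomial remains nonzero after the substitution $\bd=\bar\bc$, which defines the exceptional set.

Nulls lie in $U\cup\Gamma$, so (a) follows. The common kernel of the $\alpha_p,\beta_p$ at a set of nulls is invariant under $\bW\mapsto\bW^H$. Its complex dimension thus equals the real dimension of its Hermitian part. This proves (b) for $\nu\le\nu_\star$, and further nulls leave the kernel equal to the line through $\bW_\star$. Separation gives (c).
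\end{IEEEproof}

\section{Counting the Nulls}

\emph{A dominant tone:} For every $S\ge144$, Theorem~\ref{thm:exact} applies to an open set of pulses. Take $\bc=(1,\eps g_1,\dots,\eps g_m)$ with all $g_k\ne0$. At $w=\omega^{-k}e^{i\eps s}$, expansion~\eqref{eq:D} gives $\eps^{-1}\alpha_p(\bW_\star)\to\bar g_kz^k+is/\theta_k$, together with derivatives. The limit has $2k$ nondegenerate zeros with $|z|=1$ and real $s\ne0$. For small $\eps$, all nearby pulses thus have at least $\sum_{k=1}^m2k=S(S-1)\ge\nu_\star$ nulls.

\emph{Random pulses:} Let $\sigma:[0,1]\to(0,\infty)$ be a continuous spectral profile, extended by zero, and let $c_j=\sigma(j/S)\xi_j$. The $\xi_j$ are independent copies of a rotation-invariant complex variable with a density, unit variance and finite moments of all orders. For $|\varphi|<1$, put $\rho_\varphi(u)=\sigma(u)^2\sigma(u+\varphi)^2$, and let $\Delta(\varphi)$ be the standard deviation of the probability density proportional to $\rho_\varphi$. Define
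\[
\kappa(\sigma)=\frac{\pi}{\sqrt3}\int_{-1}^1\Delta(\varphi)\,d\varphi>0 .
\]
For a flat profile, $\Delta(\varphi)=(1-|\varphi|)/\sqrt{12}$ and $\kappa=\pi/6$.

\begin{theorem}\label{thm:count}
Fix $\kappa'<\kappa(\sigma)$, and let $S\to\infty$ with any $N\ge2S$. With probability tending to one, the AF has at least $\kappa'S^2$ nulls.
\end{theorem}

\begin{IEEEproof}
Fix $\eta\in(0,1/2)$; implied constants may depend on it. Put $K(x)=D(e^{2\pi ix/N})$ and $P_k(z)=P_k(\bW_\star;z)$. For integers $0\le a<S$ and $\eta S\le|h|\le(1-\eta)S$, define on $[0,1]^2$ the field
\[
Y_{a,h}(s,t)=S^{-1/2}\sum_{|k|\le m}K(k-h-t)\,P_k\big(e^{2\pi i(a+s)/S}\big).
\]
This is $S^{-1/2}\alpha_p(\bW_\star)$ at $\tau=N(a+s)/S$ and $f=h+t$. The open cells are disjoint, and zeros inside them are nulls.

\emph{1) Tightness.} By rotation invariance, $\E[P_k(z)\overline{P_{k'}(z')}]=0$ unless $k=k'$, and $\E[P_k(z)P_{k'}(z')]=0$ unless $k=-k'$. For $k\ne0$ and $|z|=|z'|=1$, the variable $P_k(z)$ is centered and
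\begin{equation}
\E[P_k(z)\overline{P_k(z')}]=\sum_{0\le l,\,l+k\le m}\rho_{k/S}(l/S)\,(z/z')^l .
\label{eq:cov}
\end{equation}
So $\E|P_k|^2=O(S)$ for $k\ne0$, while $\E|P_0|^2=O(S^2)$. The same bounds hold for each derivative in $s$. Summation by parts gives $|K^{(q)}(x)|\le C_q/(1+\operatorname{dist}(x,N\Z))$ for every $q\ge0$. Also $|k-h-t|\le N-\eta S$.

It follows that every derivative of $Y_{a,h}$ has a uniformly bounded second moment, the term $k=0$ contributing $O(1/S)$. The Sobolev space $H^3$ of the square embeds compactly in $C^1$, so the fields are tight in $C^1$. The same bounds show that the terms with $|k-h|>R$ have total second moment $O(1/R)+O(1/S)$.

\emph{2) The limit.} Take two sequences of cells with $h/S\to\varphi$, $h'/S\to\varphi'$ and $|\varphi|\ne|\varphi'|$. Truncate their fields to $|k-h|\le R$ and $|k-h'|\le R$, with $R$ fixed. A real linear combination of the real and imaginary parts of finitely many values is $S^{-1/2}$ times a sum of $O(S)$ bounded multiples of products $\xi_j\bar\xi_l$, $j\ne l$. Each product shares a variable with $O(1)$ others. Cumulants of order $q\ge3$ are therefore $O(S^{1-q/2})$, and the limit is Gaussian.

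By the orthogonality relations in step 1, the two limiting fields are circular and independent. Next, \eqref{eq:cov} divided by $S$ is a Riemann sum, and $K(x)\to\int_0^1e^{2\pi ixv}dv$. Let $R\to\infty$ and apply Parseval's identity to the sum over $k-h$. With tightness, this shows that the pair of fields converges in law in $C^1$ to independent circular Gaussian fields $Z_\varphi$ and $Z_{\varphi'}$. The covariance of $Z_\varphi$ is
\[
\int\rho_\varphi(u)e^{2\pi iu(s-s')}du\int_0^1e^{-2\pi iv(t-t')}dv .
\]

\emph{3) Zeros of the limit.} Multiplying $Z_\varphi$ by a constant and a plane wave, we may normalize its variance to one and center both spectral factors. At each point, $Z_\varphi$, $\partial_sZ_\varphi$ and $\partial_tZ_\varphi$ are then independent circular Gaussians with standard deviations $1$, $2\pi\Delta(\varphi)$ and $2\pi/\sqrt{12}$.

For a smooth Gaussian field $\R^2\to\R^2$ with nondegenerate one-point laws, the zeros are almost surely nondegenerate. By Rice's formula, their intensity is the density of the field at $0$ times the mean absolute Jacobian conditional on a zero~\cite[Ch.~6]{azais}. Independent standard circular Gaussians satisfy $\E|\operatorname{Im}(\bar g_1g_2)|=1/2$. The expected number of zeros in the unit square is thus
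\begin{equation}
\frac1\pi\cdot2\pi\Delta(\varphi)\cdot\frac{2\pi}{\sqrt{12}}\cdot\frac12=\frac{\pi}{\sqrt3}\,\Delta(\varphi).
\label{eq:rice}
\end{equation}

\emph{4) Summation.} Let $\Psi$ be bounded and continuous on $C^1$. Write sums over cells as integrals, with $a=\lfloor\vartheta S\rfloor$ and $h=\lfloor\varphi S\rfloor$. Step 2 and dominated convergence, applied to the first two moments, give
\[
S^{-2}\sum_{a,h}\Psi(Y_{a,h})\to\int_{\eta\le|\varphi|\le1-\eta}\E\Psi(Z_\varphi)\,d\varphi
\]
in probability. The number of nondegenerate zeros in the open square is nonnegative and lower semicontinuous on $C^1$. It is therefore an increasing limit of bounded continuous functions $\Psi$. By monotone convergence and~\eqref{eq:rice}, we can choose $\eta$ and one such $\Psi$ for which the integral exceeds $\kappa'$. The sum $\sum_{a,h}\Psi(Y_{a,h})$ is a lower bound on the number of nulls.
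\end{IEEEproof}

\begin{corollary}\label{cor:main}
For every profile $\sigma$, with probability tending to one, the AF has at least $2S-2$ nulls, and any $2S-2$ of them determine the pulse up to a complex factor. If $\kappa(\sigma)>1/2$, in particular for the flat profile, the following also holds with probability tending to one. Program~\eqref{eq:P}, with its constraints interpolated from the samples at $\tau\in\Z$, $f\in\frac12\Z$ to the whole delay-Doppler torus, has $\bW_\star$ as its unique solution simultaneously for all anchors with $\bc_0^H\bc\ne0$.
\end{corollary}

\begin{IEEEproof}
The pulse has a density, so it is almost surely generic. Combine Theorem~\ref{thm:count} with Theorems~\ref{thm:indep}(c) and~\ref{thm:exact}(a), and note that $\pi/6>1/2$.
\end{IEEEproof}

An anchor fixed before seeing the data is almost surely not orthogonal to $\bc$, so no initialization is needed. One may also skip the optimization, since $\bW_\star$ is the only solution of the null equations with trace $\sqrt{\bA[0,0]}$.

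\section{Conclusion}

This letter identified a regime in which the convex relaxation of AF inversion does not depend on its anchor. Each null between Doppler bins removes two lifted dimensions until one remains, and a random flat-spectrum pulse has enough nulls to finish the process because $\pi>3$. Half-bin Doppler samples thus reduce the dimension of the feasible set from $S^2$ to one.

The proofs give no explicit bounds on the mesh $\eta$ or the noise constant $C$ in Theorem~\ref{thm:exact}, and no rate in Theorem~\ref{thm:count}. Exactness for arbitrary anchors is not decided for tapers with $\kappa(\sigma)\le1/2$. The condition $S\ge144$ comes from Lemma~\ref{lem:rank} and has not been optimized, so the $S=64$ test pulses of~\cite{wavex} lie outside the stated range.

\begin{thebibliography}{99}
\bibitem{woodward} P. M. Woodward, \emph{Probability and Information Theory, with Applications to Radar}. Pergamon, 1953.
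\bibitem{freedman} A. Freedman and N. Levanon, ``Properties of the periodic ambiguity function,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 30, 1994.
\bibitem{bonami} A. Bonami, G. Garrig\'os, and P. Jaming, ``Discrete radar ambiguity problems,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 23, 2007.
\bibitem{pinilla24} S. Pinilla, K. V. Mishra, B. M. Sadler, and H. Arguello, ``Phase retrieval for radar waveform design,'' \emph{Inf. Inference}, 2024.
\bibitem{wavex} S. Pinilla, ``Radar waveform design via convex semidefinite relaxation,'' arXiv:2611.20179, 2026.
\bibitem{wavemax} S. Pinilla, K. V. Mishra, and B. M. Sadler, ``WaveMax: Radar waveform design via convex maximization of FrFT phase retrieval,'' arXiv:2501.14164, 2025.
\bibitem{bahmani} S. Bahmani and J. Romberg, ``Phase retrieval meets statistical learning theory: A flexible convex relaxation,'' arXiv:1610.04210, 2016.
\bibitem{goldstein} T. Goldstein and C. Studer, ``PhaseMax: Convex phase retrieval via basis pursuit,'' arXiv:1610.07531, 2016.
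\bibitem{dhifallah} O. Dhifallah, C. Thrampoulidis, and Y. M. Lu, ``Phase retrieval via linear programming: Fundamental limits and algorithmic improvements,'' arXiv:1710.05234, 2017.
\bibitem{frog} S. Pinilla, ``Convex phase retrieval for frequency-resolved optical gating,'' arXiv:2612.33739, 2026.
\bibitem{logan} B. F. Logan, ``Information in the zero crossings of bandpass signals,'' \emph{Bell Syst. Tech. J.}, vol. 56, 1977.
\bibitem{curtis} S. R. Curtis, A. V. Oppenheim, and J. S. Lim, ``Reconstruction of two-dimensional signals from threshold crossings,'' in \emph{Proc. ICASSP}, 1985.
\bibitem{wackerman} C. C. Wackerman and A. E. Yagle, ``Use of Fourier domain real-plane zeros to overcome a phase retrieval stagnation,'' \emph{J. Opt. Soc. Am. A}, vol. 8, 1991.
\bibitem{chen} P.-T. Chen and M. A. Fiddy, ``Two-dimensional blind deconvolution from point zero locations,'' \emph{Proc. SPIE}, vol. 2241, 1994.
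\bibitem{hayes} M. H. Hayes, ``The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 30, 1982.
\bibitem{izraelevitz} D. Izraelevitz and J. S. Lim, ``A new direct algorithm for image reconstruction from Fourier transform magnitude,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 35, 1987.
\bibitem{grochenig} K. Gr\"ochenig, P. Jaming, and E. Malinnikova, ``Zeros of the Wigner distribution and the short-time Fourier transform,'' arXiv:1811.03937, 2018.
\bibitem{abreu} L. D. Abreu, U. Chabaud, N. C. Dias, and J. N. Prata, ``Inverse problems for the zeros of the Wigner function,'' arXiv:2504.20324, 2025.
\bibitem{zhang} Y. Zhang \emph{et al.}, ``On discrete ambiguity functions of random communication waveforms,'' arXiv:2512.08352, 2025.
\bibitem{harris} J. Harris, ``The genus of space curves,'' \emph{Math. Ann.}, vol. 249, 1980.
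\bibitem{berry} M. V. Berry and M. R. Dennis, ``Phase singularities in isotropic random waves,'' \emph{Proc. R. Soc. A}, vol. 456, 2000.
\bibitem{cameron} P. J. Cameron, ``Finite permutation groups and finite simple groups,'' \emph{Bull. London Math. Soc.}, vol. 13, 1981.
\bibitem{azais} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\end{thebibliography}

\end{document}
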